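# A Short Proof of the Greedy Bound for Monotone $k$-Submodular Functions with Bounded Curvature, with Extensions to Non-$k$-Submodular Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

A $k$-submodular function evaluates selections in which every chosen element receives one of $k$ labels. Matsuoka and Ohsaka (2021) proved that the greedy algorithm has approximation ratio $1/(1+c)$ for maximizing a monotone $k$-submodular function of curvature $c$ under a matroid constraint. We derive this theorem from the augmentation axiom and one telescoping sum, with no exchange lemma and no case distinction. We also give short proofs of their two other matroid theorems, on weakly and approximately $k$-submodular functions. Their two ratios for the individual size constraint are false as stated. We give counterexamples to both and prove a corrected curvature bound.

**Keywords:** $k$-submodular functions, Greedy algorithm, Curvature, Weak submodularity

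## 1. Introduction

In sensor placement with several kinds of sensors, one chooses both the locations and the kind used at each location. Diminishing returns in such problems are modeled by *$k$-submodular functions* (Huber and Kolmogorov, 2012). For monotone functions under a matroid constraint, Sakaue (2017) showed that the greedy algorithm attains half of the optimum. Matsuoka and Ohsaka (2021), cited below as MO, refined this to $1/(1+c)$ in terms of the curvature $c$. This is their main theorem, and it extends the case $k=1$ of Conforti and Cornuéjols (1984).

When $k=1$, the greedy and optimal solutions can be compared through their union. When $k\ge2$, they may label an element differently, and then the function is undefined on the union. Sakaue and MO therefore transform one solution into the other by base exchanges, proving at each step that the result is feasible.

This feasibility is not needed. An intermediate solution only has to lie in the domain of the function, and the classical ordering of the optimal base already guarantees that.

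### 1.1. Problem Settings

Let $V$ be a set of $n$ elements. A *pair* $(e,i)\in V\times[k]$ gives the element $e$ the label $i$. An *assignment* $X$ is a set of pairs with distinct elements, and $\mathrm{supp}(X)$ is the set of those elements. We write $(k+1)^V$ for the family of assignments. The task is to maximize $f\colon(k+1)^V\to\mathbb R_{\ge0}$ under one of two constraints.

**Matroid Constraint** An assignment is feasible if its support is independent in a given matroid on $V$ of rank $B$. The feasible assignments themselves form a matroid on $V\times[k]$, in which each element is replaced by $k$ parallel copies.

**Individual Size Constraint** An assignment is feasible if it uses each label $i$ at most $B_i$ times. Here $B:=\sum_iB_i\le n$.

We assume $B\ge1$ throughout.

### 1.2. Contribution

- (Section 4) We prove the ratio $1/(1+c)$ directly from the definitions. The whole proof is in Section 4.1. For the individual size constraint, we refute the ratio $1/(1+2c)$ of MO and prove $1/(2+c)$.
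- (Section 5) For $\gamma$-weakly $k$-submodular functions under a matroid constraint, we obtain the ratio $(1+1/\gamma)^{-2}$ by applying one summation lemma twice. We show that this ratio fails for the individual size constraint.
- (Section 6) The identity of Section 4.1 also gives the matroid theorem of MO for approximately $k$-submodular functions.

The three matroid proofs do not depend on the sections about individual sizes.

## 2. Related Works

Table 1 compares the proofs.

Table 1: Ingredients of the proofs for the matroid constraint.

| result | earlier proof | this paper |
|---|---|---|
| curvature (MO, Theorem 1) | exchange lemma; inductively maintained bases containing the greedy prefix, with two cases per step; telescoping | augmentation axiom; telescoping |
| weak (MO, Theorem 5) | random coupling; two inductions; integral estimates; dummy elements to remove an $O(1/B)$ error | same coupling; one summation lemma |
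| approximate (MO, Theorem 7) | as for curvature | as for curvature |

The ordering in Section 4.1 is a classical device, used for $k=1$ by Conforti and Cornuéjols (1984). Telescoping through mixtures of two solutions is standard for $k$-submodular functions (Ohsaka and Yoshida, 2015; Ward and Živný, 2016; Sakaue, 2017), and we apply curvature to a single step exactly as MO do. Our observation is that this ordering can replace the exchange construction. The grouping in Section 4.2 follows the analysis of $p$-systems by Calinescu et al. (2011). For $k=1$, the ratio $1/(p+c)$ for $p$ matroids is due to Conforti and Cornuéjols (1984).

The residual random greedy algorithm and its coupling come from Buchbinder et al. (2014). For $k=1$, both recurrences in Section 5.2 appear in Chen et al. (2018), whose analysis MO follow. Our change is to sum the recurrences instead of solving them. Also for $k=1$, Thiery and Ward (2022) give a short analysis under an additional two-sided assumption, and Fu et al. (2026) obtain a better ratio with a different algorithm.

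## 3. Preliminaries

We write $X+p$ for $X\cup\{p\}$ and $X-p$ for $X\setminus\{p\}$. For assignments with disjoint supports, let $f(Y\mid X):=f(X\cup Y)-f(X)$ and $f(p\mid X):=f(\{p\}\mid X)$. A function is *monotone* if it is nondecreasing under inclusion. It is *$k$-submodular* if
$$f(X)+f(Y)\ge f(X\sqcup Y)+f(X\cap Y)$$
for all assignments $X,Y$, where $X\sqcup Y$ is $X\cup Y$ with all doubly labeled elements removed. Applying this to $X+p$ and $Y$ gives
$$f(p\mid Y)\le f(p\mid X)\tag{1}$$
whenever $X\subseteq Y$ and the element of $p$ is outside $\mathrm{supp}(Y)$.

**Definition 1** *The curvature of a nonnegative monotone $k$-submodular function $f$ is the least $c\in[0,1]$ such that $f(p\mid X)\ge(1-c)f(\{p\})$ whenever the left side is defined.*

**Definition 2** *For $\gamma\in(0,1]$, a nonnegative monotone function $f$ is $\gamma$-weakly $k$-submodular if $\sum_{p\in Y}f(p\mid X)\ge\gamma f(Y\mid X)$ whenever $X$ and $Y$ have disjoint supports.*

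**Greedy Algorithms** A *base* is a feasible assignment with $B$ pairs. Every feasible assignment extends to a base, so a monotone function has an optimal base. A pair $p$ is *available* to $X$ if its element is outside $\mathrm{supp}(X)$ and $X+p$ is feasible. A *completion* of $X$ is a set $Y$ disjoint from $X$ such that $X\cup Y$ is a base.

Both algorithms start from $S_0=\emptyset$, set $S_j=S_{j-1}+p_j$ for $j=1,\dots,B$, and return $S=S_B$. Ties are broken arbitrarily.

- **Algorithm 1 (greedy).** Choose $p_j$ to maximize $f(p_j\mid S_{j-1})$ among the pairs available to $S_{j-1}$.
- **Algorithm 2 (residual random greedy).** Find a completion $M$ of $S_{j-1}$ maximizing $\sum_{p\in M}f(p\mid S_{j-1})$, and draw $p_j$ uniformly from $M$.

We write $y_j:=f(p_j\mid S_{j-1})$, so that $\sum_jy_j=f(S)-f(\emptyset)\le f(S)$.

## 4. Bounded Curvature

In this section, $f$ is nonnegative, monotone and $k$-submodular with curvature $c$.

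### 4.1. Matroid Constraint

**Theorem 1 (MO, Theorem 1)** *Under a matroid constraint, Algorithm 1 has approximation ratio $1/(1+c)$.*

**Proof** Let $O$ be an optimal base. We number its pairs backwards. For $j=B,\dots,1$, the $j$ unnumbered pairs form a feasible set larger than $S_{j-1}$. By the augmentation axiom, one of them is available to $S_{j-1}$; call it $q_j$. Put
$$Z_j:=\{p_1,\dots,p_{j-1},\,q_{j+1},\dots,q_B\}.$$
Since $q_l$ shares no element with $p_1,\dots,p_{l-1}$, both $Z_j+q_j$ and $Z_j+p_j$ are assignments, though possibly infeasible ones. We have $Z_1+q_1=O$, $Z_j+p_j=Z_{j+1}+q_{j+1}$ and $Z_B+p_B=S$. Therefore
$$f(O)-f(S)=\sum_{j=1}^B\bigl(f(q_j\mid Z_j)-f(p_j\mid Z_j)\bigr).\tag{2}$$
By (1), the greedy choice and Definition 1,
$$f(q_j\mid Z_j)\le f(q_j\mid S_{j-1})\le y_j,\qquad f(p_j\mid Z_j)\ge(1-c)f(\{p_j\})\ge(1-c)y_j.$$
Hence $f(O)-f(S)\le c\sum_jy_j\le cf(S)$. ■

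### 4.2. Individual Size Constraint

Theorem 2 of MO states the ratio $1/(1+2c)$, which would make the greedy algorithm exact for $c=0$. Take $n=k=2$, $B_1=B_2=1$ and $0<\eta<1/2$. Let $f$ be additive, with weights $1+\eta,\,1,\,1,\,\eta$ on the pairs $(1,1),(1,2),(2,1),(2,2)$. Then $c=0$, the greedy value is $1+2\eta$, and the optimum is $2$. The step that fails in their proof is $b^{(j)}\ge(1-c)y^{(j)}$, which uses curvature to compare the gains of two different pairs.

The following replacement is tight at $c=0$ by this example. At $c=1$, it is the ratio $1/3$ of Ohsaka and Yoshida (2015).

**Theorem 2** *Under an individual size constraint, Algorithm 1 has approximation ratio $1/(2+c)$.*

**Proof** At most $2j$ pairs of an optimal base $O$ are unavailable to $S_j$: at most $j$ have an element already used, and at most $j$ have a label whose budget is exhausted. An unavailable pair stays unavailable. List $O$ in the order in which its pairs become unavailable, and let $Q_j$ consist of the entries in positions $2j-1$ and $2j$, where these exist. Every pair of $Q_j$ is then available to $S_{j-1}$.

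With $Z_j:=S_{j-1}\cup Q_{j+1}\cup\dots\cup Q_B$, the same telescoping and estimates give
$$f(O)-f(S)=\sum_{j=1}^B\bigl(f(Q_j\mid Z_j)-f(p_j\mid Z_j)\bigr)\le\sum_{j=1}^B\bigl(2y_j-(1-c)y_j\bigr)\le(1+c)f(S).\qquad\blacksquare$$

## 5. Weakly $k$-Submodular Functions

The analysis of Algorithm 2 involves two sequences that satisfy recurrences of the same form. We only need their sums.

### 5.1. On the Common Recurrence

**Lemma 1** *Let $\gamma>0$ and $0\le a_0\le\dots\le a_B$. If $(B-j)(a_{j+1}-a_j)\ge\gamma(b_j-a_j)$ for $0\le j<B$, then*
$$\sum_{j=1}^Ba_j\ge\frac{\gamma}{1+\gamma}\sum_{j=0}^{B-1}b_j.$$

**Proof** The left sides of the hypotheses add up to $\sum_{j=1}^Ba_j-Ba_0$. Thus
$$\gamma\sum_{j=0}^{B-1}b_j\le\sum_{j=1}^Ba_j+\gamma\sum_{j=0}^{B-1}a_j\le(1+\gamma)\sum_{j=1}^Ba_j.\qquad\blacksquare$$

### 5.2. Matroid Constraint

We use a standard fact (Brualdi, 1969): for bases $M,R$ of a matroid, there is a bijection $\pi\colon M\to R$ such that $R-\pi(p)+p$ is a base for every $p\in M$. Indeed, each $p\in M$ is spanned by the members of $R$ that it can replace. Any $m$ members of $M$ are independent, so together they can replace at least $m$ members of $R$, and Hall's theorem applies.

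**Theorem 3 (MO, Theorem 5)** *For a monotone $\gamma$-weakly $k$-submodular function under a matroid constraint, Algorithm 2 has expected approximation ratio $(1+1/\gamma)^{-2}$.*

**Proof** Let $O$ be an optimal base, let $h_j$ be the average of $f$ over the $j$-element subsets of $O$, and let $a_j:=\mathbb E[f(S_j)]$. Both sequences are nonnegative and nondecreasing. Averaging Definition 2 over the $j$-element sets $X\subseteq O$, with $Y=O\setminus X$, gives
$$(B-j)(h_{j+1}-h_j)\ge\gamma\bigl(f(O)-h_j\bigr).\tag{3}$$

Next we maintain a completion $R_j\subseteq O$ of $S_j$, starting from $R_0=O$. The completions of $S_j$ are the bases of the matroid on pairs contracted by $S_j$. Once the algorithm has chosen its completion $M$, and before it draws $p_{j+1}$, fix $\pi\colon M\to R_j$ as above. Then $R_{j+1}:=R_j-\pi(p_{j+1})$ is a completion of $S_{j+1}$. Given the past, the deleted pair is uniform in $R_j$. So $R_j$ is a uniform $(B-j)$-element subset of $O$.

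By the choice of $M$, Definition 2 and monotonicity,
$$\sum_{p\in M}f(p\mid S_j)\ge\sum_{q\in R_j}f(q\mid S_j)\ge\gamma\bigl(f(R_j)-f(S_j)\bigr).$$
Taking expectations gives
$$(B-j)(a_{j+1}-a_j)\ge\gamma\,(h_{B-j}-a_j).\tag{4}$$
Lemma 1, applied to (4) and then to (3), yields
$$Ba_B\ \ge\ \sum_{j=1}^Ba_j\ \ge\ \frac{\gamma}{1+\gamma}\sum_{j=1}^Bh_j\ \ge\ \Bigl(\frac{\gamma}{1+\gamma}\Bigr)^2Bf(O).\qquad\blacksquare$$

### 5.3. Individual Size Constraint

Theorem 6 of MO asserts the same ratio for individual sizes. Its proof deletes one optimal pair with the label of the selected pair. However, the selected element may also occur in a second optimal pair, and then the remainder is not a completion. The next proposition shows that this gap cannot be repaired.

**Proposition 1** *There are monotone $\gamma$-weakly $k$-submodular instances with an individual size constraint and arbitrarily small $\gamma$ on which Algorithm 2 always returns less than $0.9\gamma^2$ times the optimum. For small $\gamma$, this is below $(1+1/\gamma)^{-2}$.*

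**Proof** *Construction.* Let $n$ be large and even, $V=[n]$, $k=n$ and all $B_i=1$. Partition $V$ into two-element blocks, and write $e'$ for the partner of $e$. Call the pairs $(e,e)$ *good* and the pairs $(e,e')$ *bad*. An assignment *spoils* a block if it contains a bad pair from that block. For an assignment, let $u$ count its good pairs, $t$ its spoiled blocks, and $d$ its spoiled blocks that also contain a good pair.

Put
$$H(m):=\sum_{i=0}^{m-1}\frac1{n-i},\qquad w(m):=\frac{H(m)}m,\qquad\gamma:=\frac1{H(n)},\qquad\delta:=\frac1{100}.$$
Then $H$ is convex, $w$ is nondecreasing with $w(1)=1/n$, and $\gamma\to0$ as $n\to\infty$. For integers $i,m\ge0$, define
$$\psi(i):=\begin{cases}w(n-i)&i<\delta n,\\ w(n-2i)&\delta n\le i<n/2,\\ 1/n&i\ge n/2,\end{cases}\qquad\Psi(m):=\sum_{i=0}^{m-1}\psi(i).$$
The sequence $\psi$ is nonincreasing and at least $1/n$. Our objective is the nonnegative monotone function
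$$f:=F+(1+\delta)\gamma\,G,\qquad\text{where}\quad F:=H(\max\{u,1\}),\quad G:=\Psi(u+t)+\frac d{\delta n}.$$

*Weak $k$-submodularity.* Let $X,Y$ have disjoint supports, and put $\sigma:=\sum_{p\in Y}G(p\mid X)$. When $Y$ is added to $X$, the increase of $u+t$ is at most the number of pairs of $Y$ that increase it on their own. Hence $\Psi(u+t)$ increases by at most $\sigma$. The increase of $d$ is at most that of $u+t$, so $\psi\ge1/n$ gives $G(Y\mid X)\le(1+1/\delta)\sigma$. For large $n$, it follows that $(1+\delta)\gamma\,G(Y\mid X)\le\delta\sigma$. It therefore suffices to show
$$\gamma F(Y\mid X)\le\sum_{p\in Y}F(p\mid X)+\gamma\sigma.\tag{5}$$
Let $Y$ contain $\ell$ good pairs. We may assume $\ell\ge1$. Below, $u$ and $t$ refer to $X$.

If $u\ge1$, convexity of $H$ gives
$$\gamma F(Y\mid X)\le\gamma\ell\,\frac{H(n)-H(u)}{n-u}\le\frac{\ell}{n-u}=\sum_{p\in Y}F(p\mid X).$$

If $u=0$, write $\ell=\alpha+\beta$, where $\alpha\le n-2t$ of the good pairs lie in blocks not spoiled by $X$ and $\beta\le t$ lie in spoiled blocks. Then $\sigma\ge\ell\psi(t)+\beta/(\delta n)$. For $t<\delta n$, we have $H(\ell)\le\ell w(n-t)\le\sigma$. For $t\ge\delta n$, each summand of $H(\ell)$ is at most $1/(t+1)$, so
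$$H(\ell)\le H(\alpha)+\frac\beta{t+1}\le\alpha\psi(t)+\frac\beta{\delta n}\le\sigma.$$
Since $F(Y\mid X)\le H(\ell)$, this proves (5).

*The run.* Suppose that the current solution contains only bad pairs. In an unspoiled block, good and bad pairs have the same positive gain. In a spoiled block, no good pair is available. All other available pairs have gain zero. The remaining bad pairs therefore form a completion of maximum weight. Adding to $f$ an arbitrarily small positive weight on each bad pair preserves Definition 2 and makes this completion the unique maximizer. The algorithm then always outputs the set of all bad pairs.

Up to this perturbation, the output has value $1/n+(1+\delta)\gamma\Psi(n/2)$, while the set of good pairs has value at least $1/\gamma$. The ratio is thus at most
$$\gamma^2\bigl(w(n)+(1+\delta)\Psi(n/2)\bigr).$$
The function $\varphi(x):=\ln(1/x)/(1-x)$ is decreasing on $(0,1)$, and $w(n-i)\le\varphi(i/n)/n$ for $1\le i<n$. Consequently,
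$$\Psi(n/2)-w(n)\le\int_0^\delta\varphi+\frac12\int_0^1\varphi\le\frac{\delta(1+\ln(1/\delta))}{1-\delta}+\frac{\pi^2}{12}<0.88.$$
As $w(n)\to0$ and $1.01\cdot0.88<0.9$, the proposition follows. ■

## 6. Approximately $k$-Submodular Functions

Let $0<\varepsilon<1$, and suppose that $(1-\varepsilon)g\le f\le(1+\varepsilon)g$ for a nonnegative monotone $k$-submodular function $g$. As in the proof of MO, monotonicity is required of $g$. It is not needed for $f$.

**Theorem 4 (MO, Theorem 7)** *Under a matroid constraint, Algorithm 1 applied to $f$ has approximation ratio*
$$\frac12\left(\frac{1-\varepsilon}{1+\varepsilon}\right)\frac1{1+\frac{\varepsilon B}{1-\varepsilon}}.$$

**Proof** Put $\rho:=(1+\varepsilon)/(1-\varepsilon)$, and extend an optimal solution $X$ to a base $O$. Identity (2) holds for any function and any base, so we apply it to $g$. The greedy choice for $f$ implies $g(S_{j-1}+q_j)\le\rho g(S_j)$. By (1) and monotonicity,
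$$g(q_j\mid Z_j)\le\rho g(S_j)-g(S_{j-1})\le g(p_j\mid S_{j-1})+(\rho-1)g(S),\qquad g(p_j\mid Z_j)\ge0.$$
Thus (2) gives $g(O)\le(2+(\rho-1)B)\,g(S)$, and
$$f(X)\le(1+\varepsilon)g(O)\le\rho\,\bigl(2+(\rho-1)B\bigr)f(S).$$
Since $\rho-1=2\varepsilon/(1-\varepsilon)$, this is the claimed bound. ■

## 7. Concluding Remarks

We proved all three matroid guarantees of MO, for the same algorithms and with the same constants. For the greedy algorithm, allowing infeasible intermediate assignments removes the need for base exchanges. For the residual random greedy algorithm, summing the recurrences gives the exact constant at every rank, which also shortens the proof of Chen et al. (2018) for $k=1$. We have not determined the correct ratio of that algorithm under the individual size constraint.
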